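# Equalized Odds for Joint Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardt, Price and Srebro showed that the best equalized odds decision about one person comes from post-processing a score down to the pointwise minimum of the groups' ROC curves. Many decisions concern several people at once, such as whom to hire or how to rate a portfolio. We determine when it remains optimal to post-process each score and then decide. This is optimal for all joint decisions if and only if one ROC curve lies below all the others, or the minimum curve consists of two segments. In every other case it fails already for hiring one of two candidates, and no other fair representation can take its place.

For large cohorts judged by their number of qualified members, we find the exact limiting optimum. A single score attains it for all losses while satisfying equalized odds exactly. Its accuracy is given by a concave envelope of variance curves, which replaces the minimum of ROC curves. Here post-processing can lose an arbitrarily large factor, even when fairness itself costs nothing.

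For selection problems the loss is bounded. In the worst case, post-processing keeps exactly $3/4$ of the optimal gain with two candidates, and a fraction tending to $1-1/e$ when one of many is hired.

## 1 Introduction

A predictor satisfies *equalized odds* if it is independent of the protected attribute given the true label [HPS16]. Much of the appeal of this criterion lies in how it can be met. Draw the ROC curve of a score within each group, take the pointwise minimum, and randomize each group's score down to that curve. The result satisfies equalized odds, and every equalized odds decision based on the original score can be reproduced from it.

This suggests a division of labor. A credit bureau or testing agency repairs the score once. Lenders and employers then use it as they like, without seeing the protected attribute and without losing anything that the criterion would have allowed.

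The argument for this arrangement treats one person at a time. But an employer compares candidates, an insurer prices a pool, and an agency rates a school. Equalized odds applies to such decisions unchanged, with the vector of labels as the target and the vector of groups as the protected attribute. Any rule applied to the repaired scores satisfies it. The question is whether these are the only rules that do, and if not, what the best rule is.

There is room for doubt when ROC curves cross. The minimum curve then charges each person for one group's weakness at strict thresholds and for another group's weakness at lenient ones. It is worse than the curve of any actual group. For one person this cost cannot be avoided. We show that for two or more it usually can be reduced.

### 1.1 Summary of our contributions

- We characterize the score distributions for which individual post-processing is optimal for every joint decision (Theorem 4.1). They include all binary predictors. The problem of hiring one of two candidates detects every failure.
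- We show that when post-processing fails, no fair representation of a pair of people is optimal for all decisions (Theorem 4.1).
- We solve the large-cohort problem for losses that depend on the number of qualified members (Theorem 5.2). We construct an exactly fair score and prove a matching lower bound for all fair decisions. The advantage over post-processing is unbounded (Section 7).
- We bound the loss from post-processing in selecting $k$ of $n$ candidates. For a single hire the bounds are sharp at $n=2$ and as $n\to\infty$ (Theorem 6.1).

Throughout, labels are binary and the source distribution is known, as in the post-processing results of [HPS16]. The score distributions are otherwise arbitrary.

## 2 Equalized odds for a cohort

A cohort consists of $n$ independent copies $(Y_i,A_i,R_i)$ of a triple $(Y,A,R)$. The label $Y$ is binary, with $p=\Pr\{Y=1\}$. The group $A$ takes finitely many values, and every pair $(a,y)$ has positive probability. Scores and decisions take values in standard Borel spaces, so $R$ may be the whole feature vector. We write $P_{a,y}$ for the law of $R$ given $A=a$ and $Y=y$, and $\mathbb E_{a,y}$ for its expectation.

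**Definition 2.1 (Fair joint decision).** A *joint decision* $Z$ is a randomized function of $(R_i,A_i)_{i\le n}$. It is *fair* if it satisfies equalized odds, that is, if $Z$ is independent of $(A_1,\dots,A_n)$ given $(Y_1,\dots,Y_n)$. Two fair decisions are *equivalent* if they have the same law given the labels.

A fair decision also satisfies the requirement for each person separately: $Z$ is independent of $A_i$ given $Y_i$. So whenever we beat post-processing, we beat it under that weaker requirement too.

We assume $P_{a,0}\ne P_{a,1}$ for every $a$. Otherwise every fair decision is independent of the labels, as one sees by placing everyone in group $a$.

### 2.1 The equalized odds score

The *ROC region* of group $a$ is
$$D_a=\{(\mathbb E_{a,0}f,\ \mathbb E_{a,1}f):0\le f\le1\}.$$
It is compact, convex and symmetric about $(1/2,1/2)$. Its upper boundary is the concave ROC curve $C_a$. Put $D=\bigcap_aD_a$ and $C=\min_aC_a$. Define a score $\widetilde R\in[0,1]$ by
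$$\Pr\{\widetilde R\le t\mid Y=0\}=t,\qquad \Pr\{\widetilde R\le t\mid Y=1\}=C(t).$$
Low values favor $Y=1$, and the ROC region of $\widetilde R$ is $D$.

Blackwell's theorem [Bla53] says that one signal about a binary label can be simulated from another if and only if its ROC region is contained in the other's. This gives the following form of the result of [HPS16].

**Lemma 2.2.** The score $\widetilde R$ can be derived from $(R,A)$ with the above law in every group. Any signal that can be simulated from the score of each group can be simulated from $\widetilde R$.

**Definition 2.3 (Post-processed decision).** A fair decision is *post-processed* if it is equivalent to a randomized function of $(\widetilde R_1,\dots,\widetilde R_n)$, where these scores are derived with independent randomness.

By Lemma 2.2, this covers every method that first replaces each score separately by an equalized odds signal.

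### 2.2 Likelihood vectors

In group $a$, let $\nu_a=(P_{a,0}+P_{a,1})/2$, and let $x(r)=(x_0(r),x_1(r))$ be the densities of $P_{a,0}$ and $P_{a,1}$ with respect to $\nu_a$. Let $\mu_a$ be the law of $x$ under $\nu_a$. It lives on the segment $x_0+x_1=2$. For a linear functional $\chi$ on $\mathbb R^2$, the width of $D_a$ is
$$w_a(\chi)=\max_{D_a}\chi-\min_{D_a}\chi=\int|\chi(x)|\,d\mu_a(x).$$
We write $\mu_*$ and $w_*$ for the same objects built from $\widetilde R$. Then $w_*\le w_a$ for all $a$.

We say that $C$ has *two pieces* if the upper boundary of $D$, from $(0,0)$ to $(1,1)$, consists of two segments. A vertical segment counts as one. Equivalently, the support of $\mu_*$ has two points. It cannot have fewer, since $D$ has nonempty interior.

## 3 Comparison with related work

The optimality of post-processing has mostly been studied for one person at a time. Woodworth et al. [WGOS17] show that it can fail when the predictor comes from a restricted class. Xian and Zhao [XZ24] extend it to many criteria and to multiple classes, and Cruz and Hardt [CH24] support it empirically. Our failures have a different cause, since they occur with the Bayes optimal score and a known distribution. Woodworth et al. also propose a second-moment relaxation of equalized odds. In Section 5 a different second-moment condition turns out to govern the exact criterion.

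Dwork and Ilvento [DI19] and Khalili, Zhang and Abroshan [KZA21] show that guarantees for individual classifiers need not give fair outcomes in competitive settings. Kallus and Zhou [KZ19] study disparities in pairwise comparisons. The work closest in spirit is that of Singh, Kash and Ohannessian [SKO26], who find limits of score-based ranking under a notion of fairness based on interaction disparity. We keep equalized odds fixed, and ask how much of what it permits can be reached through individual scores. We know of no earlier answer to this question.

In the language of statistical experiments, a fair decision is a common garbling of the product experiments indexed by group assignments. Greatest common garblings exist for two states but not in general [BR14]. Our experiments have $2^n$ states, and Theorem 4.1 determines when greatest common garblings exist for all $n$. Strack and Yang [SY24] characterize the undominated signals that are independent of protected information. The positive half of Theorem 4.1 uses the same mechanism as the classical fact that a simplicial cone has only one tensor product; see [ALPP21].

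Section 5 uses the usual change-of-measure argument of local asymptotic normality [vdV98]. The guarantee in Theorem 6.1(1) is a standard ex ante relaxation, as in [Yan11]. The new parts of that theorem are the fair rule that makes it asymptotically tight and the constant $3/4$.

## 4 Achieving equalized odds by post-processing

In the *two-candidate problem* we hire exactly one of two people, and maximize the probability that the person hired has label $1$.

**Theorem 4.1 (When post-processing is optimal).** The following are equivalent.

- **(a)** For every $n$, every fair decision is post-processed.
- **(b)** A post-processed decision is optimal among fair decisions for the two-candidate problem.
- **(c)** For $n=2$ there is a fair signal $M$ such that every fair decision is equivalent to a randomized function of $M$.
- **(d)** Either $C=C_a$ for some group $a$, or $C$ has two pieces.

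Clearly (a) implies (b) and (c). We show that (d) implies (a), that (b) implies (d), and that (c) implies (b).

### 4.1 Deriving from a binary predictor

If $R$ is binary, each $D_a$ has the form $K_a\cap((1,1)-K_a)$ for a planar cone $K_a$. Their intersection has the same form, so $C$ has two pieces. The following argument thus shows that the correction of binary predictors in [HPS16] loses nothing for any joint decision.

*Proof that (d) implies (a).* Suppose $C=C_a$. From each $\widetilde R_i$, simulate a score from group $a$. Then run the given rule as if everyone belonged to $a$. By fairness, the result is equivalent to the original decision.

Now suppose that $C$ has two pieces, with edge vectors $e_1,e_2$. Then $e_1+e_2=(1,1)$, and $D$ is the parallelogram that they span. From $\widetilde R$ we can simulate the signal $T\in\{1,2\}$ with $\Pr\{T=j\mid Y=y\}=(e_j)_y$. Let $\chi_1,\chi_2$ be the basis dual to $e_1,e_2$.

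The point $e_2/2$ lies on the boundary of $D$, and hence on the boundary of some region $D_{a(1)}$. A supporting line of that region at $e_2/2$ also supports $D$, so it is the line $\chi_1=0$. Thus $\chi_1\ge0$ on $D_{a(1)}$, which means that $\chi_1(x(R))\ge0$ almost surely in group $a(1)$. In the same way, $\chi_2(x(R))\ge0$ almost surely in some group $a(2)$.

Let $Z$ be fair, with decision kernel $K$. For an event $B$, let $Q_B\in(\mathbb R^2)^{\otimes n}$ have entries $\Pr\{Z\in B\mid Y_1=y_1,\dots,Y_n=y_n\}$. For *every* assignment $a=(a_1,\dots,a_n)$,
$$Q_B=\int K(B\mid r,a)\;x(r_1)\otimes\cdots\otimes x(r_n)\;d\nu_{a_1}\cdots d\nu_{a_n}.$$
For $j\in\{1,2\}^n$, define
$$\kappa(B\mid j)=(\chi_{j_1}\otimes\cdots\otimes\chi_{j_n})\,Q_B .$$
The assignment $a_i=a(j_i)$ shows that $\kappa(B\mid j)\ge0$. The total mass is $\prod_i\chi_{j_i}(1,1)=1$, so $\kappa$ is a decision kernel. Expanding $Q_B$ in the product basis gives
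$$Q_B=\sum_j\kappa(B\mid j)\,e_{j_1}\otimes\cdots\otimes e_{j_n}.$$
Hence $\kappa$ applied to $(T_1,\dots,T_n)$ is equivalent to $Z$. ∎

### 4.2 Deriving from a score function

We first put the two-candidate problem in dual form. Let $Z=1$ mean that the first candidate is hired, and $Z=-1$ the second. Let $q\in\mathbb R^2\otimes\mathbb R^2$ have entries $q_{y_1y_2}=\mathbb E[Z\mid Y_1=y_1,Y_2=y_2]$. The probability of a qualified hire is
$$p+\tfrac12p(1-p)\,\langle\omega,q\rangle,\qquad\text{where }\ \omega(x,x')=x_1x_0'-x_0x_1'. \tag{4.1}$$

For candidates from groups $a$ and $b$, the attainable $q$ form the compact convex set
$$\mathcal Q_{ab}=\Big\{\iint f(x,x')\;x\otimes x'\,d\mu_a\,d\mu_b:\ |f|\le1\Big\}.$$
Its support function, at a bilinear form $T$, is the norm
$$\|T\|_{ab}=\iint|T(x,x')|\,d\mu_a\,d\mu_b.$$
We allow the subscript $*$ here too. Since $w_*\le w_a$ and $w_*\le w_b$, we have $\|T\|_{ab}\ge\|T\|_{a*}\ge\|T\|_{**}$.

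The best post-processed value of $\langle\omega,q\rangle$ is $\|\omega\|_{**}$. Fair decisions give exactly the points of $\bigcap_{a,b}\mathcal Q_{ab}$, because $f$ can be chosen separately for each pair of groups. The support function of this intersection is the infimal convolution of the norms. So the best fair value is
$$\min\Big\{\sum_{a,b}\|T_{ab}\|_{ab}\ :\ \sum_{a,b}T_{ab}=\omega\Big\}. \tag{4.2}$$

*Proof that (b) implies (d).* Assume (b), and assume that the support of $\mu_*$ has at least three points. For a minimizer in (4.2),
$$\|\omega\|_{**}=\sum_{a,b}\|T_{ab}\|_{ab}\ \ge\ \sum_{a,b}\|T_{ab}\|_{**}\ \ge\ \|\omega\|_{**},$$
so both inequalities are equalities.

The second equality gives $\sum_{a,b}|T_{ab}(x,x')|=|\omega(x,x')|$ almost everywhere for $\mu_*\times\mu_*$. By continuity this holds for all $x,x'$ in the support of $\mu_*$. Taking $x'=x$ gives $T_{ab}(x,x)=0$ there. A quadratic form on the plane that vanishes in three distinct directions is zero. Thus each $T_{ab}$ is antisymmetric, and so is a multiple of $\omega$.

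One of these multiples is nonzero. For that pair, the first equality gives $\|\omega\|_{ab}=\|\omega\|_{**}$, and hence $\|\omega\|_{a*}=\|\omega\|_{**}$. In other words,
$$\int\big[w_a(\omega(\cdot,x'))-w_*(\omega(\cdot,x'))\big]\,d\mu_*(x')=0.$$
The integrand is nonnegative, so it vanishes almost everywhere. Since $D_a$ and $D$ have the same center, they have the same supporting lines parallel to $x'$, for $\mu_*$-almost every $x'$.

At $\widetilde R=t$, the likelihood vector is proportional to $(1,C'(t))$. So for almost every $t\in(0,1)$, the tangent to $C$ at $t$ lies above $C_a$. This gives $C_a(t)\le C(t)$ almost everywhere, and therefore $C_a=C$. ∎

*Proof that (c) implies (b).* Viewed as a signal about $Y_1$, the variable $M$ can be simulated from the first person's score in any group, by generating the second person at random. Given $Y_1=y_1$, it can likewise be simulated from the second person's score in any group. By Lemma 2.2 and the chain rule for mutual information,
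$$I(Y_1,Y_2;M)=I(Y_1;M)+I(Y_2;M\mid Y_1)\le I(Y_1,Y_2;\widetilde R_1,\widetilde R_2).$$
By (c), some randomized function $T$ of $M$ is equivalent to $(\widetilde R_1,\widetilde R_2)$. The inequality then forces $I(Y_1,Y_2;M\mid T)=0$. So $M$ can be simulated from $T$, and every fair decision for two people is post-processed. ∎

## 5 Optimal scores for large cohorts

We now consider decisions about a cohort as a whole. The loss depends on the normalized number of qualified members,
$$S_n=n^{-1/2}\sum_{i=1}^n(Y_i-p).$$
Write $v=p(1-p)$. Let $S\sim\mathcal N(0,v)$ and $N\sim\mathcal N(0,1)$ be independent.

For real $\theta$, let $P_{a,\theta}=(1-\theta)P_{a,0}+\theta P_{a,1}$. Let $J_a$ be the interior of the set of $\theta$ for which this measure is nonnegative. It is a bounded interval that contains $(0,1)$ and may be larger. For $\theta\in J_a$, put
$$\rho_{a,\theta}=\frac{d(P_{a,1}-P_{a,0})}{dP_{a,\theta}},\qquad I_a(\theta)=\mathbb E_{a,\theta}\,\rho_{a,\theta}^2 .$$
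The function $\rho_{a,\theta}$ has mean zero under $P_{a,\theta}$. It is bounded by the reciprocal of the distance from $\theta$ to the ends of $J_a$, and
$$P_{a,\theta'}=\big(1+(\theta'-\theta)\rho_{a,\theta}\big)P_{a,\theta}. \tag{5.1}$$

**Definition 5.1 (Variance curves).** The *variance curve* of group $a$ is
$$u_a(\theta)=\frac1{I_a(\theta)}-\theta(1-\theta),\qquad\theta\in J_a.$$
We write $\tilde u$ for the variance curve of $\widetilde R$. We write $u^*$ for the value at $p$ of the least concave function that lies above all the curves $u_a$.

For $\theta\in(0,1)$, the number $u_a(\theta)$ is the least mean squared error of an unbiased estimate of the label in group $a$ at base rate $\theta$. No population has a base rate outside $[0,1]$, but that part of the curve affects the answer (see Section 7).

Fix a finite set of decisions and a bounded loss $\ell(z,s)$ with finitely many discontinuities in $s$. The Bayes risk from observing $S$ in Gaussian noise of variance $u$ is
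$$B(u)=\mathbb E\min_z\mathbb E\big[\ell(z,S)\mid S+\sqrt u\,N\big].$$

**Theorem 5.2 (Optimality characterization).** There are fair real-valued scores $W_n$ such that $(S_n,W_n)$ converges in law to $(S,\,S+\sqrt{u^*}N)$. For every loss as above:

1. The least value of $\mathbb E\,\ell(Z,S_n)$ over all fair decisions converges to $B(u^*)$.
2. The same limit is attained by decisions derived from $W_n$.
3. The least value over post-processed decisions converges to $B(\tilde u(p))$.

Each $W_n$ is exactly fair, and does not depend on the loss. Part 3 is part 1 applied to a single group with score $\widetilde R$, whose variance curve is concave by the next lemma. We prove the other claims in Sections 5.1 and 5.2.

### 5.1 Constructing the score

Call a bounded function $g$ *unbiased* for group $a$ if $\mathbb E_{a,y}\,g=y$ for $y=0,1$.

**Lemma 5.3.** For $\theta\in J_a$ we have $u_a(\theta)=\min_g\mathbb E_{a,\theta}\,g^2-\theta$, where $g$ ranges over unbiased functions. The almost surely unique minimizer is $\theta+\rho_{a,\theta}/I_a(\theta)$, and $u_a$ is concave.

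If $\varepsilon>0$ and an affine function $\lambda$ satisfies $\lambda\ge u_a+\varepsilon$ on $J_a$, then there are an unbiased $g$ and a bounded $\tau\ge0$ with
$$\mathbb E_{a,y}\big[(g-y)^2+\tau\big]=\lambda(y),\qquad y=0,1. \tag{5.2}$$

*Proof.* By (5.1), $g$ is unbiased exactly when $\mathbb E_{a,\theta}\,g=\theta$ and $\mathbb E_{a,\theta}[g\rho_{a,\theta}]=1$. Cauchy–Schwarz gives the minimum and the minimizer. Thus $u_a$ is a minimum of affine functions of $\theta$, and is concave.

Let $V\subset\mathbb R^2$ be the set of pairs $(\mathbb E_{a,0}m,\ \mathbb E_{a,1}m-1)$, where $m$ is bounded and $m\ge g^2$ for some unbiased $g$. This set is convex. With $\tau=m-g^2$, equation (5.2) says that $(\lambda(0),\lambda(1))\in V$.

We first show that $(\lambda(0)-\varepsilon,\lambda(1)-\varepsilon)$ lies in the closure of $V$. If not, some nonzero linear functional $(\alpha,\beta)$ is strictly smaller at this point than its infimum over $V$. We may increase $m$ by any bounded nonnegative function, so a finite infimum requires $\alpha P_{a,0}+\beta P_{a,1}\ge0$. This measure is nonzero, so $\alpha+\beta>0$. After scaling, $(\alpha,\beta)=(1-\theta,\theta)$ with $\theta$ in the closure of $J_a$.

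The infimum is a concave function of $\theta$ that equals $u_a$ on $J_a$. So the strict inequality also holds at nearby points of $J_a$. This contradicts $\lambda-\varepsilon\ge u_a$.

Finally, adding $\varepsilon+\eta_0(1-g)+\eta_1g$ to $m$, for a fixed unbiased $g$ and small $\eta_0,\eta_1$, translates a point of $V$ by $(\varepsilon+\eta_0,\varepsilon+\eta_1)$ within $V$. Hence $(\lambda(0),\lambda(1))\in V$. ∎

Take a supporting line of the concave envelope at $p$ and raise it by $\varepsilon$. Call the result $\lambda$, so that $\lambda(p)=u^*+\varepsilon$. Lemma 5.3 gives functions $g_a,\tau_a$ for every group.

The estimate $g_a(R)$, plus Gaussian noise of variance $\tau_a(R)$, now has the same mean and variance given $Y$ in all groups. A normalized sum of these estimates is approximately fair. We make it exactly fair by correcting finitely many of its Fourier coefficients.

*Construction of $W_n$.* For real $\zeta$, put
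$$\psi_y(\zeta)=e^{\mathrm i\zeta y-\zeta^2\lambda(y)/2},\qquad \phi^0_a(\zeta,r)=e^{\mathrm i\zeta g_a(r)-\zeta^2\tau_a(r)/2}.$$
Let $d_{a,y}(\zeta)=\psi_y(\zeta)-\mathbb E_{a,y}\,\phi_a^0(\zeta,R)$. By unbiasedness and (5.2), the two terms agree to second order, so $d_{a,y}(\zeta)=O(|\zeta|^3)$. Define
$$\phi_a(\zeta,r)=\phi_a^0(\zeta,r)+(1-g_a(r))\,d_{a,0}(\zeta)+g_a(r)\,d_{a,1}(\zeta).$$
Then, for all $a$ and $y$, we have the exact identity
$$\mathbb E_{a,y}\,\phi_a(\zeta,R)=\psi_y(\zeta). \tag{5.3}$$

Fix $L>0$, an integer $M$ and $\eta\in(0,1)$. Let $h$ be the $2L$-periodic probability density that mixes the Fejér kernel of order $M$, with weight $1-\eta$, and the uniform density, with weight $\eta$. Thus
$$h(z)=\sum_{|l|\le M}h_l\,e^{-\mathrm i\xi_lz}\ \ge\ \frac{\eta}{2L},\qquad \xi_l=\frac{\pi l}{L}.$$
Given scores $r$ and groups $a$, draw $W_n\in[-L,L]$ with density
$$K(z\mid r,a)=\sum_{|l|\le M}h_l\,e^{-\mathrm i\xi_l(z+p\sqrt n)}\prod_{i=1}^n\phi_{a_i}\!\big(\xi_l/\sqrt n,\ r_i\big). \tag{5.4}$$

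We check that this is a density. It is real by conjugate symmetry, and it integrates to one because $\phi_a(0,r)=1$. With $\phi^0$ in place of $\phi$, the expression would be the expectation of
$$h\Big(z-n^{-1/2}\sum_i\big(g_{a_i}(r_i)-p+\sqrt{\tau_{a_i}(r_i)}\,N_i\big)\Big)$$
over independent standard Gaussians $N_i$. This is at least $\eta/2L$. Since $|\phi^0|\le1$, the corrections change each product by at most $(1+O(n^{-3/2}))^n-1=O(n^{-1/2})$, uniformly in $r$ and $a$. So (5.4) is positive for all large $n$.

By (5.3) and independence, the density of $W_n$ given the labels and the groups is
$$\mathbb E_N\,h\big(z-S_n-\sqrt{\bar\lambda_n}\,N\big),\qquad\bar\lambda_n=\frac1n\sum_i\lambda(Y_i).$$
This does not involve the groups, so $W_n$ is fair.

As $n\to\infty$, we have $\bar\lambda_n\to u^*+\varepsilon$ in probability, and $S_n$ converges in law to $S$. For $|t|<L$, the density $h(\cdot-t)$ on $[-L,L]$ concentrates at $t$ as $M\to\infty$ and $\eta\to0$. Let $L,M\to\infty$ and $\eta,\varepsilon\to0$ slowly enough with $n$, using a constant score for the finitely many initial $n$. This gives the convergence in law stated in Theorem 5.2.

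Continuous randomized rules come arbitrarily close to the Bayes risk $B(u^*)$. Applying them to $W_n$ shows that the least loss of a decision derived from $W_n$ has limit superior at most $B(u^*)$. ∎

### 5.2 The lower bound

It remains to show that any sequence of fair decisions $Z_n$ has $\liminf\mathbb E\,\ell(Z_n,S_n)\ge B(u^*)$. If $u^*=0$, this follows from $\ell(Z_n,S_n)\ge\min_z\ell(z,S_n)$. So assume $u^*>0$.

The concave envelope is a supremum over two-point averages. We can therefore choose groups $a(1),a(2)$, points $\theta^{(b)}\in J_{a(b)}$, and positive weights with $\alpha_1+\alpha_2=1$, such that
$$\sum_b\alpha_b\theta^{(b)}=p,\qquad u:=\sum_b\alpha_b\,u_{a(b)}(\theta^{(b)})>0,$$
and $u$ is as close to $u^*$ as we like. The groups and the points may coincide. The function $B$ is continuous on $(0,\infty)$, so it suffices to prove the bound $B(u)$.

Write $I_b=I_{a(b)}(\theta^{(b)})$, and put
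$$\delta_b=\theta^{(b)}-p,\qquad\Delta=\sum_b\alpha_b\delta_b^2,\qquad\sigma^2=\sum_b\frac{\alpha_b}{I_b},\qquad c_b=\frac1{\sigma^2I_b}.$$
These satisfy
$$\sum_b\alpha_bc_b=1,\qquad\sum_b\alpha_bc_b^2I_b=\sigma^{-2},\qquad\sigma^2+\Delta=v+u. \tag{5.5}$$
Split the cohort into two blocks of sizes $\alpha_bn+O(1)$. Each individual $i$ in block $b$ receives the group $a_i=a(b)$ and the numbers $\delta_i=\delta_b$ and $c_i=c_b$.

**Step 1: a symmetric polynomial.** Permuting the individuals at random before applying the rule preserves fairness and the law of $(S_n,Z_n)$. So we may assume that the law of $Z_n$ is symmetric in the labels.

Fix a decision $z$. Let $F(\theta_1,\dots,\theta_n)$ be the polynomial, affine in each variable, that equals $\Pr\{Z_n=z\mid Y_1=y_1,\dots,Y_n=y_n\}$ at each $y\in\{0,1\}^n$. It is symmetric. Let $K$ be the decision kernel. Whenever $\theta_i\in J_{a_i}$ for all $i$,
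$$F(\theta)=\mathbb E\,K(z\mid R_1,\dots,R_n,a),\qquad R_i\sim P_{a_i,\theta_i}\text{ independently}. \tag{5.6}$$
Indeed, both sides are affine in each variable, and by fairness they agree on $\{0,1\}^n$. In particular $0\le F\le1$ on this larger box.

Suppose that $\theta$ is constant on each block, with values in fixed compact subsets of the intervals $J_{a(b)}$. For $k\le3$ distinct indices we claim that
$$\partial_{i_1}\cdots\partial_{i_k}F=O(n^{-k/2}). \tag{5.7}$$
By (5.1) and (5.6), this derivative equals $\mathbb E[K\rho_{i_1}\cdots\rho_{i_k}]$, where $\rho_i=\rho_{a_i,\theta_i}(R_i)$. By symmetry, $\Omega(n^k)$ sets of indices give the same value. The corresponding products are orthogonal and bounded, so Bessel's inequality gives (5.7).

A symmetric polynomial that is affine in each variable also satisfies
$$\partial_iF-\partial_jF=(\theta_j-\theta_i)\,\partial_i\partial_jF. \tag{5.8}$$
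Apply this to the first derivatives of $F$ and use (5.7). It follows that all mixed second derivatives of $F$ equal a common value $H=O(1/n)$, up to errors $O(n^{-3/2})$.

**Step 2: a heat equation.** For $s\in[0,1]$ and bounded $t$, let
$$G_n(s,t)=F(\theta),\qquad\theta_i=p+s\delta_i+c_it/\sqrt n.$$
For large $n$ these parameters lie in fixed compact subsets of the intervals. So $\partial_tG_n=O(1)$, with a constant that does not depend on the range of $t$. Using $\sum_ic_i=n+O(1)$,
$$\partial_t^2G_n=\frac1n\sum_{i\ne j}c_ic_j\,\partial_i\partial_jF=nH+O(n^{-1/2}).$$
Now fix any $j$. Using $\sum_i\delta_i=O(1)$ and (5.8),
$$\partial_sG_n=\sum_i\delta_i\,\partial_iF=H\sum_i\delta_i(\theta_j-\theta_i)+O(n^{-1/2})=-s\Delta\,nH+O(n^{-1/2}).$$
Therefore $\partial_sG_n+s\Delta\,\partial_t^2G_n=O(n^{-1/2})$.

Let $\varphi$ be the standard Gaussian density and fix $m>0$. Integration by parts gives
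$$\frac d{ds}\int_{-m}^mG_n\big(s,t+s\sqrt\Delta\,x\big)\varphi(x)\,dx=O(\varphi(m))+O_{m,t}(n^{-1/2}). \tag{5.9}$$

**Step 3: the two endpoints.** Pass to a subsequence along which the loss tends to its limit inferior and $(S_n,Z_n)$ converges in law to some $(S,Z)$. Write $f_z(x)=\Pr\{Z=z\mid S=x\}$.

At $s=0$, replacing every $c_i$ by $1$ changes $G_n(0,t)$ by $o(1)$. This holds because $\sum_i(c_i-1)=O(1)$, while the first derivatives of $F$ are $O(n^{-1/2})$ and agree up to $O(1/n)$. Hence
$$G_n(0,t)=\mathbb E\Big[\mathbb I\{Z_n=z\}\prod_i\Big(1+\frac{t(Y_i-p)}{v\sqrt n}\Big)\Big]+o(1).$$
The product is bounded in $L^2$, and differs from $e^{tS_n/v-t^2/2v}$ by a term that tends to zero in probability. So
$$G_n(0,t)\to\mathbb E\,f_z(t+\sqrt v\,N).$$

At $s=1$, draw $R_i\sim P_{a_i,p+\delta_i}$ and apply the kernel $K$ to obtain a decision $Z_n'$. Let $\Lambda_n=n^{-1/2}\sum_ic_i\rho_i$. By (5.5), it converges in law to $\mathcal N(0,\sigma^{-2})$. Along a further subsequence, $(\Lambda_n,Z_n')$ converges in law to some $(\Lambda,Z')$. Put $\kappa_z(x)=\Pr\{Z'=z\mid\sigma^2\Lambda=x\}$. The same argument as before gives
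$$G_n(1,t)=\mathbb E\Big[\mathbb I\{Z_n'=z\}\prod_i\Big(1+\frac{tc_i\rho_i}{\sqrt n}\Big)\Big]\to\mathbb E\,\kappa_z(t+\sigma N).$$

**Step 4: conclusion.** Integrate (5.9) over $s\in[0,1]$, let $n\to\infty$, and then let $m\to\infty$. By (5.5), for all $t$,
$$\mathbb E\,f_z(t+\sqrt v\,N)=\mathbb E\,\kappa_z\big(t+\sqrt{\sigma^2+\Delta}\,N\big)=\mathbb E\,\kappa_z\big(t+\sqrt{v+u}\,N\big).$$
Gaussian convolution is injective on bounded functions, so $f_z(x)=\mathbb E\,\kappa_z(x+\sqrt u\,N)$ almost everywhere. Thus $(S,Z)$ has the law obtained by applying the rule $\kappa$ to $S+\sqrt u\,N$. The limiting loss is $\mathbb E\,\ell(Z,S)\ge B(u)$. This completes the proof of Theorem 5.2. ∎

### 5.3 Comparison with post-processing

Large cohorts gain over post-processing in exactly the cases in which two candidates do.

**Corollary 5.4.** If condition (d) of Theorem 4.1 holds, then $u^*=\tilde u(p)$. Otherwise $u^*<\tilde u(p)$.

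*Proof.* For the problem of guessing the sign of $S$, the Bayes risk is
$$B(u)=\tfrac12-\tfrac1\pi\arcsin\sqrt{v/(v+u)},$$
which is strictly increasing in $u$. So the first claim follows from Theorems 4.1 and 5.2.

Suppose (d) fails. Let $\tilde\rho_\theta$ and $\tilde I$ be the quantities of Definition 5.1 for $\widetilde R$. For $\theta\in J_a$, the variable $\tilde\rho_\theta$ is the conditional expectation of $\rho_{a,\theta}$ given $\widetilde R$. Hence $u_a\le\tilde u$ on $J_a$. Equality at $p$ would make $\rho_{a,p}$ and $\tilde\rho_p$ equal almost surely, which gives $D_a=D$. So $u_a(p)<\tilde u(p)$ for every $a$.

Let $g=p+\tilde\rho_p/\tilde I(p)$, and let $\lambda(\theta)=\mathbb E_\theta\,g^2-\theta$, computed for $\widetilde R$. By Lemma 5.3, this line lies above $\tilde u$ and touches it at $p$. If it also touched at some $\theta\ne p$, then almost surely
$$g=\theta+\frac{\tilde\rho_\theta}{\tilde I(\theta)},\qquad\text{where }\ \tilde\rho_\theta=\frac{\tilde\rho_p}{1+(\theta-p)\tilde\rho_p}.$$
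This is a nontrivial quadratic equation for $\tilde\rho_p$, so $C$ would have two pieces.

The convex function $\lambda-\tilde u$ is therefore bounded away from zero outside any neighborhood of $p$. Near $p$, each $\lambda-u_a$ is bounded away from zero by continuity. So $\lambda$ can be lowered while staying above every $u_a$. ∎

## 6 Near optimality for selection

When the objective is a sum over individuals, the cost of post-processing is limited. Consider selecting exactly $k$ of $n$ candidates, where $1\le k<n$. The *gain* of a rule is the expected number of qualified candidates selected, minus the value $kp$ of a lottery. Let $r(n,k)$ be the infimum, over all source distributions, of the best post-processed gain divided by the best fair gain.

**Theorem 6.1 (Near optimality).** Let $\beta=k/n$.

1. $r(n,k)\ge1-\binom nk\beta^k(1-\beta)^{n-k}$.
2. $r(n,1)\le1-(1-1/n)^n$.
3. $r(2,1)=3/4$.

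In particular, $r(n,1)\to1-1/e$ as $n\to\infty$.

*Proof of part 1.* Let $\Phi(x)$ be the largest value of $\mathbb E[(Y-p)\widehat Y]$ over binary predictors $\widehat Y$ whose false and true positive rates lie in $D$ and whose acceptance rate is $x$. This function is concave and vanishes at $0$ and $1$.

Under a fair rule, the indicator that candidate $i$ is selected is such a predictor, with some acceptance rate $x_i$. These rates sum to $k$, so the gain is at most $\sum_i\Phi(x_i)\le n\Phi(\beta)$.

Let $U_i$ be the quantile of $\widetilde R_i$, with ties broken at random. Accepting when $U_i\le x$ attains $\Phi(x)$. The best post-processed rule selects the $k$ smallest quantiles. It selects $i$ when $U_i$ is below the $k$-th smallest of the other quantiles. That threshold $X$ has law $\mathrm{Beta}(k,n-k)$ and mean $\beta$. So the best post-processed gain is
$$n\,\mathbb E\,\Phi(X). \tag{6.1}$$

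By concavity,
$$\Phi(x)\ge\Phi(\beta)\Big(1-\frac{(\beta-x)_+}{\beta}-\frac{(x-\beta)_+}{1-\beta}\Big).$$
The derivative of $x^k(1-x)^{n-k}$ is $n(\beta-x)x^{k-1}(1-x)^{n-k-1}$. Integrating it gives
$$\mathbb E(X-\beta)_+=\mathbb E(\beta-X)_+=\beta(1-\beta)\binom nk\beta^k(1-\beta)^{n-k}.$$
Substituting into (6.1) proves part 1. ∎

*Proof of part 2.* Fix a small $\varepsilon>0$ and take two groups.

- In group 1, an unqualified candidate is flagged with probability $n\varepsilon$, and a qualified candidate is never flagged.
- In group 2, the label is revealed with probability $\varepsilon$, and otherwise nothing is seen.

Then
$$C(t)-t=\min\Big\{\frac{n\varepsilon t}{1-n\varepsilon},\ \varepsilon,\ 1-t\Big\}.$$
At acceptance rate $x=(1-p)t+pC(t)$ we have $\Phi(x)=v\,(C(t)-t)$. So $\Phi(x)/\varepsilon$ converges boundedly to $v\min\{nx,1\}$ on $(0,1)$ as $\varepsilon\to0$. By (6.1), the best post-processed gain is
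$$nv\varepsilon\,\big(1-(1-1/n)^n+o(1)\big).$$

We now give a better fair rule. Put $\eta=(1-(1-\varepsilon)^n)/n$, so that $\eta\le\varepsilon$ and $\eta/\varepsilon\to1$. To *replace* a candidate means to hire one of the other $n-1$ uniformly at random.

Suppose $b$ candidates belong to group 2. If any of their labels is revealed, choose one such candidate uniformly. Each of the $b$ is chosen with probability $(1-(1-\varepsilon)^b)/b\ge\eta$. Discard the choice at random so that this probability becomes exactly $\eta$. Call the chosen candidate, if there is one, the *pivot*. The pivot is independent of the labels. Proceed as follows.

- If there is a pivot, hire them if their label is $1$, and replace them otherwise.
- If there is no pivot, draw a nominee. Do this so that, unconditionally, each member of group 1 is the nominee with probability $1/n$, and each member of group 2 with probability $1/n-\eta$. Replace a flagged nominee with probability $\eta/\varepsilon$, and otherwise hire the nominee.

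Whatever their group, candidate $i$ is the pivot or the nominee with probability $1/n$, and is replaced with probability $\eta(1-y_i)$. Hence
$$\Pr\{i\text{ is hired}\mid y,a\}=\frac1n+\eta\Big(y_i-\frac1{n-1}\sum_{j\ne i}y_j\Big).$$
The rule is fair and has gain $nv\eta$. Let $\varepsilon\to0$. ∎

*Proof of part 3.* Part 2 gives $r(2,1)\le3/4$. For the converse we use the following theorem [PS91]: every centrally symmetric convex body in the plane lies in a parallelogram of at most $4/3$ times its area.

Take such a parallelogram around $D$. Choose linear functionals $\chi,\chi'$, each constant along one pair of its sides, scaled so that $\chi\otimes\chi'-\chi'\otimes\chi=\omega$. The map $(\chi,\chi')$ preserves area, so
$$w_*(\chi)\,w_*(\chi')\le\tfrac43\operatorname{area}(D).$$

The norm $w_a$ is the support function of $2D_a-(1,1)$. Thus $w_*$ is the infimal convolution of the $w_a$, and we can write $\chi=\sum_a\chi_a$ with $\sum_aw_a(\chi_a)=w_*(\chi)$. Decompose $\chi'$ in the same way. For any fair decision, with $q$ as in Section 4.2,
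$$|\langle\chi\otimes\chi',q\rangle|\le\sum_{a,b}\|\chi_a\otimes\chi_b'\|_{ab}=w_*(\chi)\,w_*(\chi').$$
The same bound holds for $\chi'\otimes\chi$. So $\langle\omega,q\rangle\le\frac83\operatorname{area}(D)$.

Post-processing attains $\|\omega\|_{**}=2\operatorname{area}(D)$, by the area formula for a sum of segments. By (4.1), the ratio of gains is at least $3/4$. ∎

## 7 Case study: weak evidence and rare evidence

Consider two groups, each with base rate $1/2$, and fix $\gamma\in(0,1)$. In the first group, everyone has a binary score that equals the label with probability $(1+\gamma)/2$. In the second group, the label is revealed with probability $\gamma^2$, and otherwise the file is empty. In both groups the Bayes predictor explains a fraction $\gamma^2$ of the variance of the label.

The variance curves are
$$u_1(\theta)=\tfrac14(\gamma^{-2}-1),\qquad u_2(\theta)=\theta(1-\theta)(\gamma^{-2}-1),$$
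with $J_2=(0,1)$. So $u^*=\frac14(\gamma^{-2}-1)$. The Gaussian limit of the optimal fair score explains a fraction $v/(v+u^*)=\gamma^2$ of the variance of $S$. This is the fraction explained with no fairness constraint at all.

The ROC curves cross, and their minimum has three pieces. It is the curve of a signal that shows the first group's score with probability $\gamma$ and is otherwise empty. Thus $\tilde u(1/2)=\frac14(\gamma^{-3}-1)$, and post-processing explains only a fraction $\gamma^3$.

Suppose we must decide whether most members of a large cohort are qualified. The limiting advantage over guessing is as follows.

| Method | Variance explained | Advantage over guessing |
|---|---|---|
| Best fair decision | $\gamma^2$ | $\frac1\pi\arcsin\gamma$ |
| Best post-processed decision | $\gamma^3$ | $\frac1\pi\arcsin\gamma^{3/2}$ |

The ratio of the two advantages is unbounded as $\gamma\to0$. So there is no analogue of Theorem 6.1 for general joint decisions.

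A second example shows why base rates outside $[0,1]$ appear in Theorem 5.2. Let one group's score reveal a label $1$ with probability $\gamma$ and otherwise be empty. Let the other group's score do the same for label $0$. Then $u_1(\theta)=\theta(1-\gamma)/\gamma$ on $(0,1/\gamma)$, and $u_2(\theta)=u_1(1-\theta)$.

The envelope over $[0,1]$ alone would be $(1-\gamma)/\gamma$. The full envelope is $(1-\gamma)/\gamma^2$. Both scores are binary, so by Theorem 4.1 post-processing must be optimal, and it does give the latter value.

## 8 Conclusions

We determined when equalized odds can be enforced one score at a time without loss, and found the optimal replacement for large cohorts.

**When to post-process.** Nothing is lost for binary predictors, or when one group has the lowest ROC curve throughout. Little is lost when many candidates are selected and many are rejected, by Theorem 6.1(1).

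**When to decide jointly.** If the minimum ROC curve belongs to no group and has more than two pieces, the way fairness is enforced should depend on the decision. The loss from ignoring this is a constant factor for a single hire. It can be arbitrarily large for a rating of the whole cohort.

**Measuring the cost of fairness.** The accuracy lost through a repaired score can greatly overstate what equalized odds demands. In the first example of Section 7, the entire loss in explained variance is due to the method.

**What remains open.** We have not determined $r(n,k)$ exactly beyond the two-candidate case. For $k=1$ it lies between $1-(1-1/n)^{n-1}$ and $1-(1-1/n)^n$. Theorem 5.2 is asymptotic and gives no rate. Our rules use the protected attribute and assume that the score distributions are known. They also share the limits of any oblivious criterion, as described in [HPS16].
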